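\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LF}{\mathcal L_F}
\newcommand{\Lf}{\mathcal L_f}
\newcommand{\Lg}{\mathcal L_g}
\newcommand{\M}{\mathcal M}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Q}{\mathcal Q}

\begin{document}
\title{A Simple Proof of Convex Control Synthesis via Maximal Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhao, Mohan, and Vasudevan on the synthesis of optimal controls from a linear program over measures.
The original argument imports Vinter's duality theorem and the superposition principle.
We replace both by one elementary construction, in which short segments are sampled from a feasible measure, shifted at random, and joined by maximal coupling.
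It solves no differential equation and uses no value function.
For a fixed horizon, compact constraints, continuous control-affine dynamics, a Borel cost convex in the control, and a unique optimal pair, it shows that the linear program recovers the optimal cost and trajectory.
If moreover the data are polynomial and the constraints are Archimedean, the values of the semidefinite relaxations converge from below, and the extracted controllers converge weakly, along subsequences, to controls that generate the optimal trajectory.
They converge weakly to the optimal control when the input matrix has full column rank along that trajectory.
The original statements omit the Archimedean condition and ask only for nonzero columns; two examples show that both points need correction.
\end{abstract}

\section{Introduction}

Optimal control problems with nonlinear dynamics and state constraints are in general not convex.
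They become Linear Programs (LPs) when trajectories are replaced by measures that solve Liouville's Equation \cite{vinter}, and for polynomial data these LPs can be approximated by Semi-Definite Programs (SDPs) \cite{lasserre}.
Building on \cite{majumdar}, Zhao, Mohan, and Vasudevan \cite{zhao} added variables from which a controller can be read off.
Their main result is that this procedure solves the original problem: the LP recovers the optimal cost, trajectory, and control \cite[Theorems 13 and 14]{zhao}, and the values and controllers of the SDPs converge \cite[Theorems 19 and 20]{zhao}.

The difficulty is to return from measures to trajectories, and \cite{zhao} resolves it by two citations.
Equality of the optimal values comes, through \cite{lasserre}, from Vinter's duality theorem \cite{vinter}.
The description of the minimizers comes, through \cite{henrion}, from the superposition principle, which says that a solution of Liouville's Equation is an average of trajectories.

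The proofs of this principle known to us follow one of two routes.
The first builds a smooth vector field from the mollified measure, constructs its flow, proves that the flow transports that measure, and removes the mollification \cite{smirnov}, \cite[Theorem 8.2.1]{ags}; see \cite{rw} for a streamlined account and \cite{almi} for a recent extension.
The second builds a value function, regularizes it into a smooth subsolution of a Hamilton--Jacobi equation, and concludes by convex separation \cite{young,vinter,bernard}.
These works often allow more general data than are needed here, but even for compact data they pass through an auxiliary differential equation or variational problem.

The contribution of this paper is a direct proof with no such auxiliary problem.
We draw one point from each short time slab of the measure and attach to it a segment in the direction of the dynamics.
Liouville's Equation and Taylor's formula show that the end of one segment and the start of the next have the same law up to second order.
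After a small random shift, the two points can be made equal with high probability, so the segments form a path.
The resulting Lemma \ref{lem:super} is a known statement, closest in form to \cite[Theorem 19]{bernard}; only its proof is, to our knowledge, new.
The nearest construction is due to Lisini \cite{lisini}, who glues optimal transport plans between time slices.
That controls the speed of the paths, whereas our coupling prescribes their velocities and controls.
Maximal coupling \cite{lindvall} and the passage from smooth test functions to total variation by adding noise \cite{zolotarev} are classical.

From this lemma we derive all four theorems of \cite{zhao} named above, including the case of Borel costs in the first two.
The use of Jensen's inequality and uniqueness is taken from \cite{zhao}, and the treatment of the SDPs adapts standard arguments from \cite{lasserre,majumdar}.
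Beyond textbook analysis, the only result used without proof is Putinar's Positivstellensatz, which \cite{zhao} also uses.
Two hypotheses must be corrected, since the statements are otherwise false.
First, the Archimedean condition of Putinar's theorem has to be assumed.
Second, with several inputs, nonzero columns of the input matrix do not ensure that the optimal control is recovered; Theorem \ref{thm:control} gives the necessary and sufficient condition.
Like those four theorems, ours concern a fixed terminal time.

Section \ref{sec:prelim} states the problem and gives the coupling argument.
Section \ref{sec:LP} treats the LP, and Section \ref{sec:SDP} treats its relaxations.
Section \ref{sec:examples} contains the two counterexamples.

\section{Preliminaries}
\label{sec:prelim}

This section fixes the setting and proves the lemma on which the paper rests.
The measure theory that we use can be found in \cite{bogachev}.

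\subsection{Notation}

We write $[y]_j$ for the components of a vector and $\R_k[y]$ for the polynomials of degree at most $k$.
For a compact set $S$, the cone $\M_+(S)$ of finite non-negative Borel measures carries the weak-$*$ topology, and $\langle\mu,\psi\rangle=\int\psi\,d\mu$.
A \emph{test function} is a $C^1$ function of $(t,x)\in\R^{1+n}$.
On compact sets it can be approximated uniformly, together with its first derivatives, by polynomials.
Probability and expectation are denoted by $\Prob$ and $\E$.

\subsection{Problem Formulation}

Fix $T>0$, a point $x_0\in\R^n$, and compact sets $X_T\subset X\subset\R^n$.
Put $U=[-1,1]^m$, $K=[0,T]\times X$, and $Z=K\times U$.
The dynamics are
\[
F(t,x,u)=f(t,x)+g(t,x)u,
\]
with $f$ and $g$ continuous, and we let $M=\max_Z|F|$.
A pair $(x,u)$ is \emph{admissible} if $u:[0,T]\to U$ is Borel, $x:[0,T]\to X$ is absolutely continuous, $x(0)=x_0$, $x(T)\in X_T$, and $\dot x=F(t,x,u)$ almost everywhere.
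Given real-valued Borel functions $h$ and $H$, the problem is
\[
J^*=\inf_{(x,u)\text{ admissible}}J(x,u),\qquad J(x,u)=\int_0^T h(t,x(t),u(t))\,dt+H(x(T)).
\tag{$OCP$}
\]
Throughout, a cost is $+\infty$ if the positive part of one of its integrands is not integrable.
The following assumptions of \cite{zhao} are in force in all our theorems.

\begin{assum}
\label{assum:convex}
For each $(t,x)\in K$, the function $u\mapsto h(t,x,u)$ is convex.
\end{assum}

\begin{assum}
\label{assum:unique}
If an admissible pair exists, then $J^*$ is finite and is attained by exactly one pair $(x^*,u^*)$, up to null sets.
\end{assum}

\subsection{Liouville's Equation}

For a test function $v$, let $\Lf v=\partial_tv+f\cdot\nabla_xv$, $\Lg v=g^{\top}\nabla_xv$, and $\LF v=\Lf v+u\cdot\Lg v$.
A pair $(\mu,\mu_T)\in\M_+(Z)\times\M_+(X_T)$ solves \emph{Liouville's Equation} if
\begin{equation}
\label{eq:le}
v(0,x_0)+\langle\mu,\LF v\rangle=\langle\mu_T,v(T,\cdot)\rangle\qquad\text{for all test functions }v.
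\end{equation}
The \emph{occupation measures} of an admissible pair $(x,u)$ and of its trajectory are $dt\otimes\delta_{(x(t),u(t))}$ and $dt\otimes\delta_{x(t)}$.
By the chain rule, the former solves \eqref{eq:le} with $\mu_T=\delta_{x(T)}$.

To state a converse we use Young's generalized curves \cite{young,bernard}.
Let $\Y\subset\M_+(Z)$ be the compact metrizable set of measures whose $t$-marginal is Lebesgue measure.
Testing \eqref{eq:le} with functions of $t$ alone shows that $\mu_T$ is a probability measure and that $\mu\in\Y$.
For $\nu\in\Y$, define
\[
\theta_\nu(s)=x_0+\int_{\{t\le s\}}F\,d\nu,\qquad \Delta(\nu)=\int_Z|x-\theta_\nu(t)|\,d\nu(t,x,u).
\]
Each curve $\theta_\nu$ is $M$-Lipschitz, and $\theta_\nu(s)$ is continuous in $\nu$ because $\{t=s\}$ is a null set.
Hence $\nu\mapsto\theta_\nu$ is continuous in the uniform norm, and $\Delta$ is continuous.

Suppose that $\Delta(\nu)=0$ and $\theta_\nu(T)\in X_T$.
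Then $\nu=dt\otimes\delta_{\theta_\nu(t)}\otimes\nu_t$ for some probability measures $\nu_t$ on $U$, and $\theta_\nu(t)\in X$ for almost all $t$, hence for all $t$.
Let $u_\nu(t)\in U$ be the mean of $\nu_t$.
Since $F$ is affine in $u$, the pair $(\theta_\nu,u_\nu)$ is admissible, and Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
J(\theta_\nu,u_\nu)\le\langle\nu,h\rangle+H(\theta_\nu(T)).
\end{equation}

\begin{lem}
\label{lem:super}
If $(\mu,\mu_T)$ solves \eqref{eq:le}, then there is a random element $\nu$ of $\Y$ such that $\Delta(\nu)=0$ almost surely, $\E\,\nu=\mu$, and $\theta_\nu(T)$ has law $\mu_T$.
\end{lem}

\begin{proof}
Fix $N\ge1$, and put $\tau=T/N$, $\epsilon=\tau^{1/3}$, and $I_i=[(i-1)\tau,i\tau)$.

\emph{Step 1: sample segments.}
For $1\le i\le N$, let $z_i=(t_i,x_i,u_i)$ have law $\tau^{-1}\mu|_{\{t\in I_i\}}$.
The joint law of these points will be chosen in Step 3.
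Attach to $z_i$ the segment through $x_i$ with endpoints
\[
a_i=x_i-(i\tau-t_i)F(z_i),\qquad b_i=a_i+\tau F(z_i).
\]
At the two ends, put $z_0=b_0=x_0$, and let $z_{N+1}=a_{N+1}=x_{N+1}$ have law $\mu_T$.

For $0\le i\le N$ and smooth $\phi:\R^n\to\R$, apply \eqref{eq:le} to $v(t,x)=\chi_i(t)\phi(x)$, where $\chi_i(t)=\max(0,1-|t-i\tau|/\tau)$.
This is justified by mollifying $\chi_i$, since its three corners are null for the $t$-marginal of $\mu$.
The result is
\[
\E\big[\phi(x_i)+\nabla\phi(x_i)\cdot(b_i-x_i)\big]
=\E\big[\phi(x_{i+1})+\nabla\phi(x_{i+1})\cdot(a_{i+1}-x_{i+1})\big].
\]
The segments have length at most $M\tau$, so Taylor's formula yields
\begin{equation}
\label{eq:taylor}
\big|\E\,\phi(b_i)-\E\,\phi(a_{i+1})\big|\le M^2\tau^2\sup\|D^2\phi\|.
\end{equation}

\emph{Step 2: shift them.}
Fix a smooth probability density $\kappa$ supported in the unit ball of $\R^n$.
For $0\le i\le N+1$, let $e_i$ be independent of $z_i$ with density $\kappa_\epsilon=\epsilon^{-n}\kappa(\cdot/\epsilon)$.
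For any Borel set $B$, the function $\phi(x)=\int_B\kappa_\epsilon(y-x)\,dy$ satisfies $\|D^2\phi\|\le\epsilon^{-2}\int\|D^2\kappa\|$.
With $C=M^2\int\|D^2\kappa\|$, Equation \eqref{eq:taylor} therefore gives
\begin{equation}
\label{eq:tv}
\big|\Prob(b_i+e_i\in B)-\Prob(a_{i+1}+e_{i+1}\in B)\big|\le C\tau^2/\epsilon^2.
\end{equation}

\emph{Step 3: join them.}
By \eqref{eq:tv}, the laws of $b_i+e_i$ and $a_{i+1}+e_{i+1}$ have a coupling with mass at most $C\tau^2/\epsilon^2$ off the diagonal: place the minimum of the two densities on the diagonal, and pair the remainders independently.
Now draw the pairs $(z_i,e_i)$ in order.
Given $(z_i,e_i)$, draw a point $y$ from this coupling conditioned on its first coordinate being $b_i+e_i$.
Then draw $(z_{i+1},e_{i+1})$ from its law conditioned on $a_{i+1}+e_{i+1}=y$.
By induction, every pair has its prescribed law.
Outside an event of probability at most $(N+1)C\tau^2/\epsilon^2\le2CT\epsilon$, we have $b_i+e_i=a_{i+1}+e_{i+1}$ for all $0\le i\le N$, and so
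\begin{equation}
\label{eq:polygon}
a_j+e_j=x_0+e_0+\tau\sum_{i=1}^{j-1}F(z_i),\qquad 1\le j\le N+1.
\end{equation}

\emph{Step 4: let $N\to\infty$.}
Put $\nu^N=\sum_{i=1}^N dt|_{I_i}\otimes\delta_{(x_i,u_i)}\in\Y$.
If $\psi$ is continuous on $Z$ with modulus of continuity $\omega_\psi$, then its $\nu^N$-integral over $\{t\in I_i\}$ is within $\tau\omega_\psi(\tau)$ of $\tau\psi(z_i)$.
Since $\tau\sum_{i=1}^N\E\,\psi(z_i)=\langle\mu,\psi\rangle$, it follows that $\E\langle\nu^N,\psi\rangle\to\langle\mu,\psi\rangle$.
The same estimate with $\psi=F$ shows that \eqref{eq:polygon} implies
\[
|x_j-\theta_{\nu^N}(t)|\le2\epsilon+2M\tau+T\omega_F(\tau)
\]
for $1\le j\le N$ and $t\in I_j$, and also for $j=N+1$ and $t=T$.
Thus $\Delta(\nu^N)\to0$ in probability, and the law of $\theta_{\nu^N}(T)$ tends to $\mu_T$.
As $\Y$ is compact, a subsequence of $\nu^N$ converges in law to some $\nu$.
The maps $\Delta$, $\nu\mapsto\langle\nu,\psi\rangle$, and $\nu\mapsto\theta_\nu(T)$ are continuous, so $\nu$ has the three stated properties.
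\end{proof}

\section{Infinite Dimensional Linear Program}
\label{sec:LP}

This section determines the value and the minimizers of the LP of \cite{zhao}.
Its unknown is a tuple $\Gamma=(\mu,\mu_T,\gamma,\sigma_+,\sigma_-,\hat\sigma)$ with $\mu\in\M_+(Z)$, $\mu_T\in\M_+(X_T)$, $\gamma\in\M_+(K)$, and $\sigma_+,\sigma_-,\hat\sigma\in\M_+(K)^m$:
\[
\begin{aligned}
p^*=\inf_\Gamma\quad&\langle\mu,h\rangle+\langle\mu_T,H\rangle\\
\text{s.t.}\quad&(\mu,\mu_T)\text{ solves \eqref{eq:le}},\\
&\langle\mu,\LF w\rangle=\langle\gamma,\Lf w\rangle+\langle\sigma_+-\sigma_-,\Lg w\rangle&&\text{for all test functions }w,\\
&[\sigma_+]_j+[\sigma_-]_j+[\hat\sigma]_j=\gamma&&\text{for }1\le j\le m,\\
&\gamma\text{ is the $(t,x)$-marginal of }\mu.
\end{aligned}
\tag{$P$}
\]
The dual is posed over test functions $v,w$ and continuous functions $p_1,\dots,p_m,q$ on $K$:
\[
\begin{aligned}
d^*=\sup\quad&v(0,x_0)\\
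\text{s.t.}\quad&\LF(v+w)+q+h\ge0&&\text{on }Z,\\
&H-v(T,\cdot)\ge0&&\text{on }X_T,\\
&{-\Lf w}-q-\textstyle\sum_jp_j\ge0,\quad p_j\pm[\Lg w]_j\ge0,\quad p_j\ge0&&\text{on }K.
\end{aligned}
\tag{$D$}
\]
Let $(Q)$ denote the problem of minimizing the cost of $(P)$ over all solutions of \eqref{eq:le}.

\begin{thm}
\label{thm:P}
Under Assumptions \ref{assum:convex} and \ref{assum:unique}:
\begin{enumerate}[(i)]
\item If one of $(OCP)$, $(P)$, and $(Q)$ is feasible, then all three are, and all three attain the minimum value $J^*$.
\item In every minimizer $\Gamma^*$ of $(P)$, the measure $\gamma^*$ is the occupation measure of $x^*$, and $\mu_T^*=\delta_{x^*(T)}$.
\end{enumerate}
\end{thm}

\begin{proof}
Given an admissible pair $(x,u)$, let $\mu$ and $\gamma$ be the occupation measures of $(x,u)$ and $x$, let $\mu_T=\delta_{x(T)}$, and set
\begin{equation}
\label{eq:sigma}
[\sigma_\pm]_j=\max(\pm[u(t)]_j,0)\,\gamma,\qquad[\hat\sigma]_j=(1-|[u(t)]_j|)\,\gamma.
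\end{equation}
This is a feasible point of $(P)$ with cost $J(x,u)$.
A feasible point of $(P)$ in turn gives one of $(Q)$ with the same cost.

Conversely, let $(\mu,\mu_T)$ be feasible for $(Q)$ with cost $c$, and take $\nu$ from Lemma \ref{lem:super}.
Almost surely $(\theta_\nu,u_\nu)$ is admissible and, by \eqref{eq:jensen},
\[
J^*\le J(\theta_\nu,u_\nu)\le\langle\nu,h\rangle+H(\theta_\nu(T)).
\]
If $c<+\infty$, the right side has expectation $c$.
Hence $c\ge J^*$, which proves (i).
If $c=J^*$, both inequalities are almost surely equalities.
Then $\theta_\nu=x^*$ almost surely by Assumption \ref{assum:unique}, and averaging over $\nu$ proves (ii).
\end{proof}

Next we identify the control laws that $(P)$ produces.
Say that a control $u$ \emph{generates} $x^*$ if $(x^*,u)$ is admissible.
Controls that agree almost everywhere are identified.

\begin{thm}
\label{thm:control}
Let Assumptions \ref{assum:convex} and \ref{assum:unique} hold, and let $(P)$ be feasible.
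\begin{enumerate}[(i)]
\item Each minimizer $\Gamma^*$ has a Borel control law $\tilde u:K\to U$ with $\sigma_+^*-\sigma_-^*=\tilde u\,\gamma^*$.
\item The controls $t\mapsto\tilde u(t,x^*(t))$ so obtained are exactly those that generate $x^*$.
\item Consequently, $\tilde u=u^*$ holds $\gamma^*$-almost everywhere for every minimizer if and only if $u^*$ is the only control that generates $x^*$.
This is the case if $g(t,x^*(t))$ has rank $m$ for almost every $t$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $|[\sigma_+^*-\sigma_-^*]_j|\le\gamma^*$, the Radon--Nikodym theorem gives (i).
Put $\bar u(t)=\tilde u(t,x^*(t))$.
By Theorem \ref{thm:P}(ii), the first two constraints of $(P)$ give
\[
v(0,x_0)+\int_0^T\LF v(t,x^*(t),\bar u(t))\,dt=v(T,x^*(T)).
\]
The chain rule gives the same identity with $u^*$ in place of $\bar u$.
Subtracting, and taking $v=\psi(t)\cdot x$ for arbitrary smooth $\psi:\R\to\R^n$, we obtain
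\begin{equation}
\label{eq:kernel}
g(t,x^*(t))\,\big(\bar u(t)-u^*(t)\big)=0\qquad\text{for almost every }t.
\end{equation}
This says precisely that $\bar u$ generates $x^*$.
Conversely, suppose that a control $\bar u$ satisfies \eqref{eq:kernel}.
Take the minimizer built from $(x^*,u^*)$ in the previous proof, and use $\bar u$ in place of $u^*$ in \eqref{eq:sigma}.
The constraints still hold and the cost is unchanged, which proves (ii).
Part (iii) follows from (ii) and \eqref{eq:kernel}.
\end{proof}

For $m=1$, the rank condition is the hypothesis made in \cite{zhao}.

\section{Numerical Implementation}
\label{sec:SDP}

We now pass to the finite dimensional relaxations of $(P)$ and $(D)$.

\subsection{LMI Relaxations and SOS Approximations}

For a set $S$ described by polynomial inequalities $h_i\ge0$, let $\Q(S)$ consist of the polynomials $s_0+\sum_is_ih_i$ in which each $s_i$ is a Sum of Squares (SOS).
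Let $\Q_{2k}(S)$ consist of those sums whose terms have degree at most $2k$.

\begin{assum}
\label{assum:poly}
The data $f,g,h,H$ are polynomial, and $X$ and $X_T$ are described by finitely many polynomial inequalities.
The descriptions are Archimedean: $R-|x|^2$ lies in $\Q(X)$ and in $\Q(X_T)$ for some $R>0$.
\end{assum}

The last condition can always be arranged by listing a redundant ball constraint.
To describe $K$ we add $t(T-t)\ge0$, and to describe $Z$ we also add $1-[u]_j^2\ge0$.
These descriptions are Archimedean too, since $T^2-t^2=(T-t)^2+2t(T-t)$.
We use the following result.

\begin{thm}[Putinar \cite{putinar}]
\label{thm:putinar}
Let $S$ be described by finitely many polynomial inequalities in $y$, and let $R-|y|^2\in\Q(S)$ for some $R>0$.
Then every polynomial that is strictly positive on $S$ belongs to $\Q(S)$, and hence to $\Q_{2k}(S)$ for all large $k$.
\end{thm}

Let $2k$ be at least the degree of all the data.
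The relaxation $(P_k)$, with value $p_k^*$, replaces each scalar measure $\xi$ in $\Gamma$ by a linear functional $L_\xi$ on the polynomials of degree at most $2k$.
If $\xi$ lives on $S$, then $L_\xi$ must be non-negative on $\Q_{2k}(S)$; these are the Linear Matrix Inequalities (LMIs) on the moment and localizing matrices.
The cost is $L_\mu(h)+L_{\mu_T}(H)$.
The equations of $(P)$ are tested against each monomial of degree at most $2k$ for which all their terms are defined.
In particular, the monomials $1$ and $t$ give $L_{\mu_T}(1)=1$ and $L_\mu(1)=L_\gamma(1)=T$, and the other masses lie in $[0,T]$.

The program $(D_k)$, with value $d_k^*$, restricts the unknowns of $(D)$ to $\R_{2k}[t,x]$ and replaces non-negativity on each set $S$ by membership in $\Q_{2k}(S)$.

A controller $u_k\in\R_k[t,x]^m$ is extracted from a feasible point of $(P_k)$ by solving the linear system of \cite[Remark 18]{zhao}:
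\begin{equation}
\label{eq:extract}
L_\gamma(r\,[u_k]_j)=L_{[\sigma_+]_j}(r)-L_{[\sigma_-]_j}(r)\qquad\text{for all }r\in\R_k[t,x]\text{ and }1\le j\le m.
\end{equation}

\subsection{Convergence of Relaxed Problems}

We begin with the values.
One polynomial bounds both of them from below, so no duality theorem for SDPs is needed.

\begin{thm}
\label{thm:values}
Under Assumptions \ref{assum:convex}, \ref{assum:unique}, and \ref{assum:poly}, the sequences $p_k^*$ and $d_k^*$ are non-decreasing and converge to $p^*=d^*=J^*$.
\end{thm}

\begin{proof}
Raising $k$ tightens $(P_k)$ and loosens $(D_k)$.
By construction, $p_k^*\le p^*$ and $d_k^*\le d^*$.
The last line of $(D)$ implies $\LF w+q\le0$ on $Z$, so every feasible $v$ satisfies $\LF v+h\ge0$.
Equation \eqref{eq:le} then gives $d^*\le p^*$, and $p^*=J^*$ by Theorem \ref{thm:P}.

Fix a real number $c<J^*$.
We claim that, for some polynomial $v$, all three entries of
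\[
\big(\LF v+h,\ H-v(T,\cdot),\ v(0,x_0)-c\big)\in C(Z)\times C(X_T)\times\R
\]
are strictly positive.
If not, these triples form an affine space that misses the open positive cone.
The Hahn--Banach and Riesz theorems then give a nonzero $(\mu,\mu_T,\lambda)\in\M_+(Z)\times\M_+(X_T)\times[0,\infty)$ with
\[
\langle\mu,\LF v+h\rangle+\langle\mu_T,H-v(T,\cdot)\rangle+\lambda\,(v(0,x_0)-c)\le0\qquad\text{for all polynomials }v.
\]
The part that is linear in $v$ must vanish.
Taking $v=1$ and $v=t$ shows that $\mu_T$ and $\mu$ have masses $\lambda$ and $\lambda T$, so $\lambda>0$, and we may take $\lambda=1$.
Then $(\mu,\mu_T)$ solves \eqref{eq:le} with cost at most $c$, contrary to Theorem \ref{thm:P}.
This proves the claim.

By Theorem \ref{thm:putinar}, for large $k$ the first two entries lie in $\Q_{2k}(Z)$ and $\Q_{2k}(X_T)$.
Hence $(v,0,0,0)$ is feasible for $(D_k)$, and every feasible point of $(P_k)$ has cost at least $L_{\mu_T}(v(T,\cdot))-L_\mu(\LF v)=v(0,x_0)$.
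Thus $d_k^*>c$ and $p_k^*>c$ for all large $k$.
\end{proof}

It remains to treat the controllers.
Part (ii) below contains \cite[Theorem 20]{zhao}.
As in \cite{majumdar}, the limiting minimizer may depend on the subsequence.

\begin{thm}
\label{thm:controllers}
Let Assumptions \ref{assum:convex}, \ref{assum:unique}, and \ref{assum:poly} hold, let $(P)$ be feasible, and let $L^k$ be an optimizer of $(P_k)$ for each large $k$.
Then \eqref{eq:extract} is solvable; let $u_k$ be any solution.
Every subsequence has a further subsequence along which, for some minimizer $\Gamma^*$ of $(P)$ with control law $\tilde u$:
\begin{enumerate}[(i)]
\item $L^k_\gamma(v\,u_k)\to\int v\,\tilde u\,d\gamma^*$ for every polynomial $v(t,x)$;
\item if $\mu_k\in\M_+(Z)$ are any measures that agree with $L^k_\mu$ up to degree $2k$, then
\[
\int v\,u_k\,d\mu_k\to\int v\,\tilde u\,d\mu^*=\int v\,\tilde u\,d\gamma^*\qquad\text{for every }v\in C(K).
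\]
\end{enumerate}
If $u^*$ is the only control that generates $x^*$, then (i) and (ii) hold along the whole sequence, with limit $\int_0^Tv(t,x^*(t))\,u^*(t)\,dt$.
\end{thm}

\begin{proof}
Fix a component $j$, drop it from the notation, and write $L_\pm^k$ for $L^k_{[\sigma_\pm]_j}$.
The functionals $L_+^k$, $L_-^k$, and $L_\gamma^k-L_+^k-L_-^k$ are non-negative on squares.
For $r\in\R_k[t,x]$, the Cauchy--Schwarz inequality gives
\[
|L_+^k(r)-L_-^k(r)|\le\sum_\pm\sqrt{L_\pm^k(1)\,L_\pm^k(r^2)}\le\sqrt{T\,L_\gamma^k(r^2)}.
\]
So the right side of \eqref{eq:extract} vanishes on the kernel of the symmetric form $(r,s)\mapsto L_\gamma^k(rs)$, and the system is solvable.
Taking $r=u_k$ gives
\begin{equation}
\label{eq:L2}
L_\gamma^k(u_k^2)\le T.
\end{equation}

Let $\xi$ be a scalar measure in $\Gamma$, living on $S$.
For a polynomial $r$ and a constant $c>\max_S|r|$, Theorem \ref{thm:putinar} applied to $c\pm r$ gives $|L_\xi^k(r)|\le c\,L_\xi^k(1)$ for large $k$.
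The masses are bounded, so a diagonal argument yields a subsequence along which all the numbers $L_\xi^k(r)$ converge.
Each limit functional is bounded in the uniform norm on $S$ and non-negative on strictly positive polynomials, so it is a measure in $\M_+(S)$.
These measures satisfy the equations of $(P)$ for polynomials, hence for all test functions.
Their cost is $\lim p_k^*=p^*$, so they form a minimizer $\Gamma^*$.

For a polynomial $v$ and $k\ge\deg v$, Equation \eqref{eq:extract} gives
\[
L_\gamma^k(v\,u_k)=L_+^k(v)-L_-^k(v)\to\langle\sigma_+^*-\sigma_-^*,v\rangle=\int v\,\tilde u\,d\gamma^*.
\]
This proves (i), and it proves (ii) for polynomial $v$.
By \eqref{eq:L2} we have $\int|u_k|\,d\mu_k\le T$, so (ii) extends to $C(K)$ by uniform approximation.
Under the last hypothesis, Theorems \ref{thm:P} and \ref{thm:control} show that all subsequential limits equal the stated one.
\end{proof}

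\section{Examples}
\label{sec:examples}

Two examples explain the corrections made to the hypotheses of \cite{zhao}.
Each satisfies all the assumptions stated there.

\subsection{Redundant Inputs}

Take $\dot x=[u]_1+[u]_2$, $X=X_T=\{x\in\R:1-x^2\ge0\}$, $x_0=0$, $h=|u|^2$, and $H=0$.
The unique optimal pair is $x^*=0$, $u^*=0$, and both columns of $g=(1\ \ 1)$ are nonzero.
The constant control $(1,-1)$ also generates $x^*$.
By Theorem \ref{thm:control}, some minimizer of $(P)$ therefore has $\tilde u=(1,-1)\ne u^*$.
Since $h$ is SOS, the moments of this minimizer are optimal for every $(P_k)$, and $u_k=(1,-1)$ solves \eqref{eq:extract}.
Thus nonzero columns do not suffice for the last assertion of \cite[Theorem 14]{zhao}, nor for convergence to the optimal control.

\subsection{A Non-Archimedean State Constraint}

Write $x=(\alpha,\beta)$, and let $X=X_T$ be the compact set of Jacobi and Prestel \cite{jacobi}, described by
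\[
\alpha-\tfrac12\ge0,\qquad\beta-\tfrac12\ge0,\qquad1-\alpha\beta\ge0.
\]
Take $m=2$, $\dot x=\alpha^2u$, $x_0=(2,\frac12)$, $h=-\alpha$, and $H=0$.
Since $x_0$ is the only maximizer of $\alpha$ on $X$, the unique optimal pair rests at $x_0$.
The choice $v=2(t-T)$, $w=p=q=0$ shows that $d^*=J^*=-2T$.
We show that every $(D_k)$ is infeasible, so that \cite[Theorem 19]{zhao} fails under compactness alone.

Order monomials by degree and then lexicographically.
In an element of $\Q(X)$, the leading monomials of the four summands have different parity patterns and cannot cancel.
Hence the leading coefficient is negative if both leading exponents are odd, and positive otherwise.

Suppose that $(v,w,p,q)$ is feasible for $(D_k)$, and fix $(t,u)\in[0,T]\times U$.
Add the polynomials $\LF(v+w)+q+h$ and $-\Lf w-q-\sum_jp_j$ to all the polynomials $\frac12(1\mp[u]_j)(p_j\pm[\Lg w]_j)$.
This shows that, as a polynomial in $x$,
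\[
\partial_tv-\alpha+\alpha^2\,u\cdot\nabla_xv\in\Q(X).
\]
If $v$ does not depend on $x$, the leading term is $-\alpha$, which is impossible.
If $v$ has degree $d\ge1$ in $x$, choose $t$ and a coordinate vector $e$ for which $\alpha^2e\cdot\nabla_xv$ has degree $d+1$.
Then $u=e$ and $u=-e$ give elements of $\Q(X)$ with opposite leading terms, which is also impossible.

\section{Conclusion}

For continuous dynamics on a compact set, Taylor's formula and maximal coupling turn a solution of Liouville's Equation into a random trajectory.
Under convexity and uniqueness, this one construction gives the value of the synthesis LP and identifies the trajectory and control laws of its minimizers.
For polynomial data with Archimedean constraints, convergence of the relaxed values and weak subsequential convergence of the controllers then follow from Putinar's theorem.

\end{document}
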